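\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\def\RR{\mathbb{R}}\def\ZZ{\mathbb{Z}}\def\CC{\mathbb{C}}
\def\cS{\mathcal{S}}\def\cY{\mathcal{Y}}\def\cP{\mathcal{P}}
\DeclareMathOperator{\pred}{pred}
\newcommand{\iv}[1]{\llbracket #1\rrbracket}

\title{On the Number of Thresholds Needed for\\ Consistent Ordinal Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Threshold surrogates reduce ordinal regression on $k$ labels to $k-1$ binary classification problems tied together by order constraints. Pedregosa, Bach and Gramfort showed that this gives a Fisher consistent surrogate for every loss $g(|r-y|)$ with $g$ non-decreasing. We study how many binary problems are needed when the constraints may form any partial order. The answer depends on the arithmetic of the sequence $G(t)=g(|t|)$. If $G$ is a quasi-polynomial, $O(\log^2k)$ problems suffice. If $G$ satisfies a linear recurrence but is not a quasi-polynomial, $\Omega(\sqrt k/\log k)$ are needed. If $G$ satisfies no recurrence, all $k-1$ are needed for infinitely many $k$. The all threshold and immediate threshold surrogates are exactly optimal for every $k$. In contrast, the threshold surrogate for the squared error can be shrunk to polylogarithmic size with almost the same excess risk bound. For sums of hyperbolic cosines, the optimal number equals the size of the smallest arithmetic Kakeya set, up to logarithmic factors.
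\end{abstract}

\section{Introduction}

Ordinal regression is the task of predicting a label on a finite ordered scale. The scale may be short, as with star ratings, or long, as when an age or a depth is quantized. A standard approach learns the answers to the $k-1$ binary questions ``is the label larger than $i$?'' and counts the positive answers \citep{frank,lilin}.

\citet{pbg} gave a consistency theory for this approach. Their generalized all threshold (GAT) surrogate is a weighted sum of binary margin losses in $k-1$ scores. The scores are constrained to be ordered, and the prediction depends only on their signs. GAT is Fisher consistent under the same condition as a binary classifier, namely that the convex margin loss has a negative derivative at zero. It specializes to the all threshold (AT) surrogate for the absolute error, to the immediate threshold (IT) surrogate for the 0-1 loss, and to a surrogate for the squared error that they introduced.

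We ask how far the number $k-1$ can be reduced. We keep the weighted sum of binary losses, the order constraints and the prediction from signs, but we allow the order to be partial. This brings no gain for the absolute error and an exponential gain for the squared error. We identify all the losses that admit an exponential gain.

\medskip\noindent{\bf Notation}.
The labels are $\cY=\{1,\dots,k\}$, and $\Delta^k$ is the set of probability vectors on $\cY$. A vector $b\in\RR^k$ is also viewed as the linear form $b(p)=\sum_yp_yb(y)$, and real numbers are viewed as constant vectors. We write $b^+,b^-$ for the entrywise positive and negative parts, and $\iv{\cdot}$ for the indicator of a statement. A \emph{signed sum} of $a_1,\dots,a_d$ is a linear combination with coefficients in $\{-1,0,1\}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the loss, but not on $k$.

\subsection{Problem setting}

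A function $g:\{0,1,\dots\}\to\RR$ is \emph{admissible} if it is non-decreasing and $0=g(0)<g(1)$. This is the condition of \citet{pbg}, with the added requirement that every error has a cost. Put $G(t)=g(|t|)$ for $t\in\ZZ$, and for $r\in\ZZ$ let
\[
\ell_r=(G(r-y))_{y\in\cY},\qquad \nu_r=\ell_{r+1}-\ell_r .
\]
The conditional risk of $r$ is $L(r,p)=\ell_r(p)$. Its minimum over $\cY$ is $L^*(p)$, and the minimizers are the \emph{Bayes labels}.

Throughout, $\varphi:\RR\to[0,\infty)$ is convex and differentiable at $0$, with $\kappa:=-\varphi'(0)>0$. This is the condition of \citet{bjm}. Our lower bounds hold for each such $\varphi$, and each of our constructions works for all of them at once.

\begin{definition}[Order-constrained surrogate]
An order-constrained surrogate with $d$ terms consists of a set $\cP$ of pairs, weights $u_j,v_j\in[0,\infty)^k$ for $1\le j\le d$, and a prediction function. Its domain and loss are
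\[
\cS=\{\alpha\in\RR^d:\alpha_i\le\alpha_j\text{ for }(i,j)\in\cP\},\qquad
\psi(y,\alpha)=\sum_{j=1}^d u_j(y)\varphi(\alpha_j)+v_j(y)\varphi(-\alpha_j).
\]
The prediction $\pred(\alpha)\in\cY$ is any function of $I(\alpha)=\{j:\alpha_j<0\}$. The \emph{size} is $d+|\cP|$, and the \emph{total weight} is $W=\max_y\sum_j(u_j(y)+v_j(y))$.
\end{definition}

As in Section~3 of \citet{pbg}, decision functions are arbitrary measurable maps into $\cS$, so we work with conditional risks. Let $A(\alpha,p)=\sum_yp_y\psi(y,\alpha)$ and $A^*(p)=\inf_{\alpha\in\cS}A(\alpha,p)$.

\begin{definition}[Consistency]
The surrogate is consistent if $A(\alpha,p)=A^*(p)$ implies that $\pred(\alpha)$ is a Bayes label, and $A^*(p)$ is attained whenever $p$ has positive entries. We denote by $D_k(g)$ the least number of terms of a consistent order-constrained surrogate.
\end{definition}

The attainment clause excludes surrogates that are consistent only because they have no minimizers. It holds if no $u_j$ or $v_j$ is zero, because $A(\cdot,p)$ is then coercive. GAT is the case in which $\cP$ is a chain on $k-1$ elements, so $D_k(g)\le k-1$ by \citet[Section~3.4]{pbg}.

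\subsection{Summary of main results}

Our main result, Theorem~\ref{thm:main}, classifies the admissible losses by the growth of $D_k(g)$. Table~\ref{tab} gives examples.

\begin{itemize}
\item Section~\ref{sec:abs} shows that {\bf AT and IT are exactly optimal}. More generally, $|r-y|^q$ needs at least $k-\lceil q/2\rceil$ terms unless $q$ is an even integer.
\item Section~\ref{sec:sq} gives a {\bf surrogate of polylogarithmic size for the squared error}. It satisfies the same excess risk bound as GAT, with $k^{2+\delta}$ in place of $k^2$.
\item Section~\ref{sec:all} proves a {\bf gap theorem}. We have $D_k(g)=O(\log^2k)$ if $G$ is a quasi-polynomial. For every other admissible loss, $D_k(g)$ is at least of order $\sqrt k/\log k$ infinitely often.
\item Section~\ref{sec:kakeya} shows that the exponent $1/2$ in this gap is sharp, and that {\bf intermediate growth rates are given by the arithmetic Kakeya problem}.
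\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
{\bf Loss} $G(t)$ & {\bf Lower bound on} $D_k$ & {\bf Upper bound on} $D_k$\\\hline
$|t|$, \ $\iv{t\ne0}$ & $k-1$ & $k-1$ (AT, IT)\\
$|t|^3$ & $k-2$ & $k-1$ (GAT)\\
$t^2$, \ $t^4$ & $\log_2k$ & $O(\log^2k)$\\
$\cosh t-1$ & $\Omega(k^{1/2}/\log k)$ & $O(k^{1/2}\log^4k)$\\
$2(\cosh t-1)+t^2/2$ & $\Omega(k^{6/11}/\log k)$ & $O(k^{2/3}\log^4k)$
\end{tabular}
\caption{The number of binary terms needed for consistency.}\label{tab}
\end{table}

\subsection{Related work}

The reductions of \citet{frank}, \citet{lilin} and \citet{pbg} use $k-1$ binary problems, and the later ordinal analysis of \citet{nowak} also uses $k-1$ coordinates. The probing reduction of \citet{probing} estimates a probability with one classifier per grid point. Shorter binary encodings of regression targets have been studied empirically \citep{shah}. \citet{ecoc} study the consistency of output codes, which have no order constraints. For the 0-1 loss, \citet{nueve} show that a code of logarithmic length is consistent under a low-noise assumption. We know of no earlier consistent surrogate of the above form with fewer than $k-1$ terms for an admissible loss, and of no earlier lower bound that allows partial orders.

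The quantity $D_k$ differs from the convex calibration dimension \citep{ccdim}, which allows every convex surrogate and every prediction function. That dimension is one for both the absolute and the squared error; see \citet{khurana} for differentiable one-dimensional surrogates. Here we count binary classification problems, and this count separates the two losses exponentially.

The closest precedent for our constructions is in network optimization. \citet{carstensen} showed that a parametric network problem can have a number of breakpoints exponential in the square root of its size. \citet{eppstein} studies the version for partial orders. Consistency needs more than many breakpoints: the prediction must change exactly on prescribed hyperplanes of the simplex. We borrow the representation of products by order constraints from \citet{rhys}, and the idea of simulating a circuit with rapidly decreasing weights from \citet{gss}. Other tools are credited where they are used.

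\section{Order-constrained surrogates}

Call $I\subseteq\{1,\dots,d\}$ \emph{closed} if $(i,j)\in\cP$ and $j\in I$ imply $i\in I$. A vector $\alpha$ lies in $\cS$ exactly when all its level sets $I_s=\{j:\alpha_j<s\}$ are closed. Put $w_j=u_j-v_j$ and $w_I=\sum_{j\in I}w_j$. For fixed $p$, the \emph{regret} of a closed set is
\[
R(I)=w_I(p)-\min_{J\text{ closed}}w_J(p).
\]
Since $R(I\cap J)+R(I\cup J)=R(I)+R(J)$, there is a smallest closed set of regret zero. We denote it by $J(p)$.

The function $\tilde\varphi(t)=\varphi(t)-\varphi(0)+\kappa t$ is convex, non-negative and $o(t)$ at zero. Let
\[
\omega(t)=\max\{\tilde\varphi(t),\tilde\varphi(-t)\},\qquad
\gamma(\theta)=\sup_{t\ge0}\,\{\kappa\theta t-\omega(t)\}.
\]
Then $\gamma$ is convex, non-decreasing and positive for $\theta>0$. On $[0,1]$ it equals $\theta$ for the hinge loss and $\theta^2$ for the squared and squared hinge losses, and it is at least $\theta^2/2$ for the logistic loss. All our constructions will satisfy the excess risk bound
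\begin{equation}\label{eq:bound}
\gamma\left(\frac{L(\pred(\alpha),p)-L^*(p)}{W}\right)\le\frac{A(\alpha,p)-A^*(p)}{W}
\qquad\text{for all }\alpha\in\cS,\ p\in\Delta^k .
\end{equation}
By Jensen's inequality, the same bound then holds for the full risks.

The next lemma is a quantitative form of the known link between level sets of separable convex problems and minimum closures \citep{hq,bach}.

\begin{lemma}\label{lem:level}
Let $p\in\Delta^k$ and $\alpha\in\cS$.
\begin{enumerate}
\item[(a)] For $t>0$, $A(\alpha,p)-A^*(p)\ge\kappa\int_{-t}^tR(I_s)\,ds-W\omega(t)$.
\item[(b)] If $R(I_s)\ge\varepsilon\ge0$ for all $s\le0$, or for all $s\ge0$, then $W\gamma(\varepsilon/W)\le A(\alpha,p)-A^*(p)$.
\item[(c)] If $A(\cdot,p)$ has a minimizer, then it has a minimizer $\beta$ with $I(\beta)=J(p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $J=J(p)$. Up to an additive constant,
\begin{equation}\label{eq:split}
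A(\alpha,p)=-\kappa\sum_jw_j(p)\alpha_j+\sum_j\big(u_j(p)\tilde\varphi(\alpha_j)+v_j(p)\tilde\varphi(-\alpha_j)\big).
\end{equation}
Let $\hat\alpha_j$ be $\alpha_j$ clipped to $[-t,t]$, and let $\beta_j=\alpha_j-\hat\alpha_j+t-2t\iv{j\in J}$. Then $\beta\in\cS$, because $\alpha_j-\hat\alpha_j$ is a non-decreasing function of $\alpha_j$ and $J$ is closed. We have
\[
\beta_j-\alpha_j=\int_{-t}^t\big(\iv{j\in I_s}-\iv{j\in J}\big)\,ds .
\]
So replacing $\alpha$ by $\beta$ lowers the linear part of \eqref{eq:split} by $\kappa\int_{-t}^tR(I_s)\,ds$. Each $\beta_j$ lies in the convex hull of $\{\alpha_j,-t,t\}$, so the other part rises by at most $W\omega(t)$. This proves (a). Optimizing over $t$ gives (b).

For (c), let $\alpha$ be a minimizer. We have $I_s=I(\alpha)$ for small $s\le0$, so letting $t\to0$ in (a) gives $R(I(\alpha))=0$. Hence $J\subseteq I(\alpha)$. Obtain $\beta$ by raising the coordinates in $I(\alpha)\setminus J$ to zero. Its level sets are $I_s\cap J$ for $s\le0$ and $I_s$ for $s>0$, so $\beta\in\cS$. Since $R(I_s\cap J)\le R(I_s)$, the linear part of \eqref{eq:split} does not increase. Since $\tilde\varphi\ge\tilde\varphi(0)$, neither does the other part.
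\end{proof}

\noindent{\bf Circuits}.
We build surrogates from circuits whose gates compare linear forms in $p$ with zero. Gate $j$ has a vector $b_j\in\RR^k$, and a vector $b_{ji}\in\RR^k$ for each wire from an earlier gate $i$. Its value at $p$ is
\[
x_j(p)=\iv{t_j(p)<0},\qquad t_j(p)=b_j(p)+\sum_ib_{ji}(p)\,x_i(p).
\]
The size of a circuit is its number of gates and wires. Boolean circuits are a special case with $|t_j|\ge1/2$, since NAND is $\iv{x+x'-3/2<0}$. Given gate weights $a_j>0$, the \emph{margin} of gate $j$ is
\[
\rho_j(p)=a_j|t_j(p)|-\sum_{l>j}a_l\|b_{lj}\|_\infty .
\]

\begin{lemma}\label{lem:circuit}
To a weighted circuit of size $C$ one can associate constraints and non-zero weights $u,v$, of size $O(C)$ and total weight
$W=O\big(C+\sum_ja_j(\|b_j\|_\infty+\sum_i\|b_{ji}\|_\infty)\big)$,
with a distinguished coordinate $\alpha_j$ for each gate $j$, such that the following holds. Say that gate $j$ is \emph{misread} if $\iv{\alpha_j<0}\ne x_j(p)$. If a misread gate and all its ancestors have margin at least $\varepsilon\ge0$, then $W\gamma(\varepsilon/W)\le A(\alpha,p)-A^*(p)$.
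\end{lemma}

\begin{proof}
Take two binary variables $\xi_j,\bar\xi_j$ per gate, and define the $\RR^k$-valued polynomial
\begin{align*}
\Phi=\sum_ja_j\Big\{&\xi_j\Big(b_j+\sum_i\big[b_{ji}^+(1-\bar\xi_i)-b_{ji}^-\xi_i\big]\Big)
-\bar\xi_j\Big(b_j+\sum_i\big[b_{ji}^+\xi_i-b_{ji}^-(1-\bar\xi_i)\big]\Big)\Big\}.
\end{align*}
Each wire gives four quadratic monomials, and their coefficients are entrywise non-positive. Create one coordinate for each variable and one for each of these monomials. If its coefficient in $\Phi$ is $w$, give it the weights $u=w^++1$ and $v=w^-+1$. Constrain the coordinate of each quadratic monomial to be at least the coordinates of its two variables. The distinguished coordinate $\alpha_j$ is that of $\xi_j$.

A closed set $I$ defines an assignment, in which the variables in $I$ equal one. It can contain a quadratic monomial only if that monomial equals one. Hence $w_I(p)\ge\Phi(p)$ at this assignment. Conversely, every assignment comes from a closed set for which equality holds. So $R(I)$ is at least the amount by which $\Phi(p)$ can be lowered by changing the assignment.

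Call gate $i$ correct if $\xi_i=x_i(p)$ and $\bar\xi_i=1-x_i(p)$. Suppose that $\xi_j\ne x_j(p)$, and let $i$ be the first incorrect gate among $j$ and its ancestors. Its inputs are correct, so its summand in $\Phi(p)$ is $a_i(\xi_i-\bar\xi_i)t_i(p)$. Flipping one wrong variable of gate $i$ lowers this summand by $a_i|t_i(p)|$. It changes the summand of a later gate $l$ by at most $a_l\|b_{li}\|_\infty$. Therefore $R(I)\ge\rho_i(p)\ge\varepsilon$.

If $j$ is misread, this applies to all $I_s$ with $s\ge0$ when $\alpha_j<0$, and to all $I_s$ with $s\le0$ when $\alpha_j\ge0$. Lemma~\ref{lem:level}(b) concludes.
\end{proof}

\section{Bounds on the number of terms}

We treat the absolute error and its relatives first, then the squared error, and finally all admissible losses.

\subsection{Absolute error, 0-1 loss and other powers}\label{sec:abs}

Our lower bounds rest on the following constraint on the weights.

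\begin{lemma}\label{lem:wall}
If an order-constrained surrogate is consistent, then for each $1\le r<k$ there is a real $c_r\neq0$ such that $c_r\nu_r$ is a signed sum of $w_1,\dots,w_d$. In particular, $D_k(g)\ge\dim\operatorname{span}(\nu_1,\dots,\nu_{k-1})$.
\end{lemma}

\begin{proof}
Both $J(p)$ and the Bayes labels are invariant under scaling, so we let $p$ range over $(0,\infty)^k$. By Lemma~\ref{lem:level}(c), the label predicted from $J(p)$ is a Bayes label at $p$.

With unit masses on $r$ and $r+1$, these two labels have risk $g(1)$ and all others have risk at least $2g(1)$. Add a small mass to every label, and adjust the mass of $r$ to keep $\nu_r(p)=0$. This is possible because $\nu_r(r)=g(1)\ne0$. Near the resulting point, the unique Bayes label is $r$ where $\nu_r(p)>0$ and $r+1$ where $\nu_r(p)<0$.

Suppose that no signed sum is a non-zero multiple of $\nu_r$. There are finitely many signed sums, so we can choose a nearby $p$ with $\nu_r(p)=0$ at which no non-zero signed sum vanishes. All differences $w_I-w_J$ have constant sign around $p$, so $J(\cdot)$ is constant there. The label predicted from it would then have to be both $r$ and $r+1$.
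\end{proof}

Any saving requires an order that is neither total nor empty. A chain has only $d+1$ closed sets, and each label must be predicted, so $d\ge k-1$. Without constraints, $J(p)$ depends only on the signs of the $w_j(p)$. The same proof then makes each $\nu_r$ proportional to a single $w_j$. The $\nu_r$ change sign at different labels, so again $d\ge k-1$.

\begin{theorem}\label{thm:power}
For the absolute error and the 0-1 loss, $D_k=k-1$. If $g(t)=t^q$ and $q>0$ is not an even integer, then $D_k(g)\ge k-\lceil q/2\rceil$.
\end{theorem}

\begin{proof}
For the 0-1 loss, the $\nu_r$ are differences of consecutive basis vectors, so they are independent. For powers we use the classical conditional definiteness of $|t|^q$ \citep{micchelli}. Let $m=\lceil q/2\rceil$, and let $P$ be the Taylor polynomial of $\cos$ of degree $2m-2$. The function $\cos-P$ has constant sign and $2m-2<q<2m$. By scaling,
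\[
\int_0^\infty(\cos(st)-P(st))\,s^{-q-1}ds=C_q|t|^q\qquad\text{with }C_q\ne0 .
\]
Let $\lambda\in\RR^k\setminus\{0\}$ satisfy $\sum_r\lambda_rr^l=0$ for $0\le l<m$. The polynomial terms cancel in the double sum below, so
\[
C_q\sum_{r,y}\lambda_r\lambda_y|r-y|^q=\int_0^\infty\Big|\sum_r\lambda_r\exp(\mathrm{i}sr)\Big|^2s^{-q-1}ds>0 .
\]
Thus $\lambda\mapsto\sum_r\lambda_r\ell_r$ is injective on a space of dimension at least $k-m$. Its image lies in the span of the $\nu_r$, because $\sum_r\lambda_r=0$. Apply Lemma~\ref{lem:wall}.
\end{proof}

\subsection{Squared error}\label{sec:sq}

For the squared error, GAT has $k-1$ terms and total weight $W=(k-1)^2$. It satisfies \eqref{eq:bound} by Lemma~\ref{lem:level}(b), because the regret of $\{1,\dots,r-1\}$ is $L(r,p)-L^*(p)$, which is convex in $r$.

\begin{theorem}\label{thm:square}
For every fixed $\delta>0$, the squared error has a consistent order-constrained surrogate of size $O((\log k)^{3+4/\delta})$ and total weight $W=O(k^{2+\delta})$ that satisfies \eqref{eq:bound}.
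\end{theorem}

The circuit finds the digits of the conditional mean one after another. It loses its margin when the mean is close to a boundary between digits, so we take the median of several shifted copies.

\begin{proof}
We may assume that $k$ is large. Let $z=z(p)=\sum_yp_y(y-\frac12)$. Then $L(r,p)=(r-z-\frac12)^2$ up to a constant, and $L(r+1,p)-L(r,p)=2(r-z)$. Let $B=\lceil(\log k)^{2/\delta}\rceil$, let $n$ be least with $B^{n-1}\ge k$, and put $h_i=B^{n-i}$ and $\eta=1/(16n)$.

\emph{One copy.} Fix an offset $o\in[0,B^{n-1})$, so that $0<z+o<B^n$. Set $m_0=0$. For $1\le i\le n$, level $i$ consists of the gates
\[
x_{i,c}=\iv{m_{i-1}+ch_i-o-z<0}\quad(1\le c<B),\qquad\text{and}\quad m_i=m_{i-1}+h_i\sum_cx_{i,c}.
\]
By induction, $m_i<z+o\le m_i+h_i$. The last gate is $x_*=\iv{2(m_n-\lfloor o\rfloor-z)<0}$. The output $r=m_n-\lfloor o\rfloor+x_*$ satisfies $r-1<z\le r$, so it is a Bayes label.

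Give the last gate weight $1$. Give level $i$ the weight $a_i=2BV^{n+1-i}$, where $V=4B/\eta$. The amount subtracted in the margin of a gate of level $i$ is
\[
h_i\Big(2+(B-1)\sum_{l>i}a_l\Big)\le 2Ba_ih_i/V=\eta a_ih_i/2 .
\]
Call the copy \emph{stable} at $p$ if $z+o$ is at distance at least $\eta h_i$ from $h_i\ZZ$ for every $i$. In a stable copy, the gates of level $i$ have margin at least $\eta a_ih_i/2=4B^2V^{n-i}h_i\ge4B^2h_i^2$.

Let $r'$ be the output formula evaluated at the gate values read from $\alpha$, and let $\varepsilon=L(r',p)-L^*(p)$. We claim that, for a stable copy,
\begin{equation}\label{eq:copy}
W\gamma(\varepsilon/W)\le A(\alpha,p)-A^*(p).
\end{equation}
If no gate is misread, then $\varepsilon=0$. If the first level with a misread gate is $i$, then $|r'-r|\le Bh_i$, so $\varepsilon\le(Bh_i+\frac12)^2\le4B^2h_i^2$. If only the last gate is misread, then $\varepsilon$ equals its margin, which is at most $2\le4B^2h_n^2$. In these two cases Lemma~\ref{lem:circuit} gives \eqref{eq:copy}.

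\emph{Offsets.} Fix $z$ and draw $o$ uniformly. The probability that $z+o$ is within $2\eta h_i$ of $h_i\ZZ$ for some $i$ is at most $4\eta n=1/4$. Among $N$ independent offsets, this happens for at least half with probability at most $\exp(-N/8)$, by Hoeffding's inequality. Take a union bound over the $16nk+1$ points of $\eta\ZZ\cap[0,k]$. Every $z$ is within $\eta\le\eta h_i$ of one of these points. So there is an odd number $N=O(\log k)$ of offsets such that, at every $p$, more than half of the copies are stable.

\emph{Prediction.} Apply Lemma~\ref{lem:circuit} to the union of the copies. Predict the median of their outputs $r'$, clipped to $\cY$; clipping cannot increase the risk. Some stable copy has output at least the median, and some stable copy has output at most the median. By convexity of $L(\cdot,p)$, one of them has risk at least that of the median. Hence \eqref{eq:copy} implies \eqref{eq:bound}, and consistency follows.

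The size is $O(Nn^2B^2)$. Since $B^n<kB^2$, the total weight is
\[
O(NnB\,a_1B^n)=O\big(NnB^6(64n)^nk^2\big).
\]
Finally, $n\le2+\delta\log k/(2\log\log k)$, so $(64n)^n\le k^{\delta/2+o(1)}$.
\end{proof}

\subsection{Extension to all admissible loss functions}\label{sec:all}

Call $G$ \emph{recurrent} if it satisfies a non-trivial homogeneous linear recurrence with constant coefficients on all of $\ZZ$. In that case there is a unique expansion
\begin{equation}\label{eq:roots}
G(t+1)-G(t)=\sum_{\zeta\in Z}P_\zeta(t)\,\zeta^t,
\end{equation}
where $Z\subset\CC\setminus\{0\}$ is finite and the $P_\zeta$ are non-zero polynomials. Since $G$ is even, $Z$ is closed under inversion. Call $G$ a \emph{quasi-polynomial} if, for some $M$, it is a polynomial on each residue class of $\ZZ$ modulo $M$. Equivalently, $G$ is recurrent and $Z$ consists of roots of unity. Call $G$ \emph{strictly convex} if $G(t+1)-G(t)$ is strictly increasing.

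\begin{theorem}\label{thm:main}
Let $g$ be admissible.
\begin{enumerate}
\item[(i)] If $G$ is a quasi-polynomial, then $\log_2k\le D_k(g)=O(\log^2k)$.
\item[(ii)] If $G$ is recurrent but not a quasi-polynomial, then $D_k(g)=\Omega(\sqrt k/\log k)$. If $G$ is also strictly convex, then $D_k(g)=O(k^{1-1/|Z|}\log^4k)$.
\item[(iii)] If $G$ is not recurrent, then $D_k(g)=k-1$ for infinitely many $k$.
\end{enumerate}
The upper bounds in (i) and (ii) also bound the size, and the surrogates satisfy \eqref{eq:bound}.
\end{theorem}

The proof uses four lemmas: two for the lower bounds and two for the constructions. The first belongs to the classical theory of singular Toeplitz matrices \citep{iohvidov}; we include a proof.

\begin{lemma}\label{lem:toeplitz}
If $G$ is not recurrent, then $T_k=(G(r-y))_{1\le r,y\le k}$ is invertible for infinitely many $k$.
\end{lemma}

\begin{proof}
Suppose that $T_k$ is singular. We find $k'>k$ with $T_{k'}$ invertible. Call $a=(a_0,\dots,a_m)$, with $a_0\ne0$, a \emph{relation} if it equals its reversal up to sign and the convolution $a*G$ vanishes on an interval of at least $k$ integers containing $[0,m]$. For $k'\ge k$, the kernel of $T_{k'}$ is invariant under reversal. If it is non-zero, it contains a non-zero symmetric or antisymmetric vector. Deleting the outer zeros of this vector gives a relation.

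Choose a relation with $m$ minimal, and let $h=a*G$. Then $h(m-t)=\pm h(t)$, and $h\ne0$ because $G$ is not recurrent. So the maximal interval of zeros of $h$ containing $[0,m]$ is $[-s,m+s]$ for some $s\ge0$. Put $k'=m+2s+2>k$.

Suppose that $b=(b_0,\dots,b_{k'-1})$ is a non-zero symmetric or antisymmetric vector in the kernel of $T_{k'}$. Then $b*h=a*(b*G)$ vanishes on $[m,k'-1]$. For $m\le t\le m+s$ this reads
\[
\sum_{j\ge t+s+1}b_jh(t-j)=0,
\]
and the first coefficient is $h(-s-1)\ne0$. Taking $t=m+s,\dots,m$ in turn gives $b_j=0$ for $j>m+s$. By symmetry, $b_j=0$ for $j\le s$. So $b$ is supported on $m$ consecutive positions and gives a shorter relation, a contradiction.
\end{proof}

The second lemma is a version, for general absolute values, of a lemma of Goemans on signed sums \citep[see][]{radzik}.

\begin{lemma}\label{lem:scales}
Let $a_1,\dots,a_d$ lie in a field with an absolute value $|\cdot|$. On any set of at most $k$ non-zero signed sums $s$, the integer $\lfloor\ln|s|\rfloor$ takes at most $2d\log_2(2k+1)$ values.
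\end{lemma}

\begin{proof}
At least half of the values have the same parity. Choosing one sum for each of them gives $s_1,\dots,s_N$ with $|s_{i+1}|>2|s_i|$. By the triangle inequality, their $2^N$ subset sums are distinct. Each is a combination of the $a_j$ with integer coefficients in $[-k,k]$. Hence $2^N\le(2k+1)^d$.
\end{proof}

For the constructions, consider a family of vectors $f_m\in\RR^k$ indexed by bit strings $m$. We say that it \emph{has cost $C$} if there are fixed vectors $b,b_1,\dots,b_C$ and a Boolean circuit with node values $\xi_1(m),\dots,\xi_C(m)$, inputs included, such that $b+\sum_l\xi_l(m)b_l$ is a positive multiple of $f_m$ for every $m$. One further gate then computes $\iv{f_m(p)<0}$.

\begin{lemma}\label{lem:search}
Let $Q,Q'$ be constants, and let $z_1,\dots,z_Q:\Delta^k\to(0,2^n-1]$ be continuous. Suppose that the following hold for each $o\in[0,1)$.
\begin{enumerate}
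\item[(a)] For each $i$, there is a family $(f_m)_{1\le m<2^n}$ of cost $C$ such that $f_m(p)$ has the sign of $m-o-z_i(p)$.
\item[(b)] Each tuple $m=(m_1,\dots,m_Q)$ of $n$-bit integers has candidate labels $r_1(m),\dots,r_{Q'}(m)$, and each family $\ell_{r_a(m)}-\ell_{r_b(m)}$ has cost $C'$. If $m_i<z_i(p)+o\le m_i+1$ for all $i$, then some candidate is a Bayes label at $p$.
\end{enumerate}
Then there is a consistent order-constrained surrogate of size $O(nC+C')$ that satisfies \eqref{eq:bound}.
\end{lemma}

\begin{proof}
\emph{Circuit.} Let $N=4Q+3$. For each $i$ and each $0\le c<N$, a binary search with $n$ comparisons from (a) computes the largest integer $m_{i,c}<z_i(p)+c/N$. Its bits are the values of the comparison gates. For each $c$, \emph{final} gates compare the risks of all pairs of candidates of $(m_{i,c})_i$, using (b).

\emph{Weights.} Call search $(i,c)$ stable if $z_i(p)+c/N$ is at distance at least $1/(2N)$ from $\ZZ$. For each $i$, at most one $c$ is unstable. By compactness, $|t_j(p)|$ is bounded away from zero over all comparisons of stable searches and all $p$. Final gates feed no other gate, so we can weight them to have margin at least twice the absolute difference of the risks they compare. Choose the other weights in reverse order, so large that Boolean gates and comparisons of stable searches always have margin at least $g(k)$.

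\emph{Prediction.} Read integers $m'_{i,c}$ from the signs of $\alpha$. Select the first $c\in\{1,\dots,N-2\}$ such that $m'_{i,c-1}=m'_{i,c+1}$ for all $i$, and predict $1$ if there is none. The readings of the final gates of $c$ define a tournament on the candidates of $(m'_{i,c})_i$, where the candidate reported to have lower risk wins. Predict a candidate with the most wins. As in every tournament, it reaches each other candidate by a path of at most two wins.

\emph{Analysis.} Let $\varepsilon\le g(k)$ be the excess risk of the prediction, and suppose that $\varepsilon>0$. If a gate of a stable search is misread, Lemma~\ref{lem:circuit} gives \eqref{eq:bound}. Assume that no such gate is misread.

Each $i$ rules out at most four values of $c$: two next to its unstable search, and two next to the only possible jump of $c\mapsto m_{i,c}$. So some $c$ is selected. Every search $(i,c)$ is then stable. Otherwise the searches $(i,c\pm1)$ would be stable, correctly read and different. Hence the candidates are the true ones, and they include a Bayes label.

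On a path of at most two wins from the prediction to that label, some winner has risk at least $\varepsilon/2$ above that of the loser. The corresponding final gate is misread, and it and its ancestors have margin at least $\varepsilon$. Lemma~\ref{lem:circuit} gives \eqref{eq:bound}.
\end{proof}

For a finite set $E\subset\ZZ^N$, let $K_E(k)$ be the least size of a subset of $\ZZ^N$ that contains a translate of $rE=\{re:e\in E\}$ for every $1\le r<k$. A standard digit construction gives
\begin{equation}\label{eq:digits}
K_E(k)=O(k^{1-1/|E|}).
\end{equation}
Indeed, expand $r$ in base $\lceil k^{1/|E|}\rceil$ as $r=\sum_{e\in E}r_e$, where each $r_e$ is the contribution of one digit. Translate $rE$ by $-\sum_er_ee$. The point $re'$ moves to $\sum_{e\ne e'}r_e(e'-e)$, which does not depend on $r_{e'}$.

\begin{lemma}\label{lem:kakeya}
Let $G$ be recurrent and strictly convex. Fix a finite $E\subset\ZZ^N$ and a homomorphism $\chi:\ZZ^N\to\CC^\times$ with $Z\subseteq\chi(E)$. Then there is a consistent order-constrained surrogate of size $O(K_E(k)\log^4k)$ that satisfies \eqref{eq:bound}.
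\end{lemma}

\begin{proof}
The sequence $r\mapsto\nu_r(p)$ is strictly increasing, and $\nu_0(p)<0<\nu_k(p)$. Its piecewise linear interpolation has a unique zero $z(p)\in(0,k)$, which is continuous in $p$. We apply Lemma~\ref{lem:search} to $z$, with $Q=1$ and $n=O(\log k)$.

For (a), replace $m$ by $\min(m,k+1)$ and take $f_m=o\,\nu_{m-1}+(1-o)\nu_m$. For (b), note that $m<z+o\le m+1$ implies $m-1<z\le m+1$. So we can take the candidates $r$ and $r+1$, where $r$ is $m$ clipped to $[1,k-1]$. They are compared by $\nu_r$, which is the case $o=0$ of (a). It remains to show that $(f_m)_{1\le m\le k+1}$ has cost $O(K_E(k)\log^3k)$.

Take an optimal set for $K_E(k)$, reduce each translation vector modulo $k$, and add $kE$ and $(k+1)E$. The union $X$ of the new translates has coordinates $O(k)$. It meets $O(K_E(k))$ residue classes modulo $k$, so $|X|=O(K_E(k))$.

Given $m$, a Boolean circuit finds $\tau$ with $\tau+mE\subseteq X$ as follows. Fix $e_0\in E$ and list the $|X|$ vectors $\tau\in X-me_0$. For each $e\in E$, test all the memberships $\tau+me\in X$ at once: sort these distinct queries together with $X$, compare neighbors, and sort back. Then select the first $\tau$ that passes all tests. The sorting network of \citet{batcher} uses $O(s\log^2s)$ comparators on $s$ items, so this takes $O(|X|\log^3k)$ gates.

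The argument of $\chi(\tau)$ is a fixed linear function of $\tau$ modulo $2\pi$. Approximating it with $O(\log k)$-bit arithmetic, $O(\log^2k)$ more gates find $\sigma\in\{\pm1,\pm\mathrm{i}\}$ with $\operatorname{Re}(\sigma\chi(\tau))>0$.

By \eqref{eq:roots}, $f_m=\sum_{e,l}m^l\chi(me)\,b_{e,l}$ for $O(1)$ fixed vectors $b_{e,l}\in\CC^k$. Since $f_m$ is real,
\[
\operatorname{Re}(\sigma\chi(\tau))\,f_m=\sum_{e,l}m^l\operatorname{Re}\big(\sigma\,\chi(\tau+me)\,b_{e,l}\big).
\]
The right side is a fixed linear combination of $O(|X|\log k)$ bits. Each bit is the product of a binary digit of some $m^l$, an indicator of the value of $\sigma$, and an indicator $\iv{\tau+me=x}$ with $x\in X$. This gives the required cost.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(iii) If $T_k$ is invertible, then $\nu_1,\dots,\nu_{k-1}$ are independent. Apply Lemmas~\ref{lem:toeplitz} and~\ref{lem:wall}.

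(ii) By \eqref{eq:roots}, $\nu_r(y)=\sum_\zeta P_\zeta(r-y)\zeta^r\zeta^{-y}$. For large $k$, the functions $y^l\zeta^{-y}$ with $\zeta\in Z$ and $l\le\deg P_\zeta$ are linearly independent on $\cY$. The coefficient of $y^{\deg P_\zeta}\zeta^{-y}$ in $\nu_r$ is a fixed non-zero multiple of $\zeta^r$. So there are linear functionals $\Lambda_\zeta$ on $\CC^k$ with $\Lambda_\zeta(\nu_r)=\zeta^r$. For a consistent surrogate, Lemma~\ref{lem:wall} now shows that
\begin{equation}\label{eq:signed}
c_r\zeta^r\text{ is a signed sum of }\Lambda_\zeta(w_1),\dots,\Lambda_\zeta(w_d)\qquad(\zeta\in Z,\ 1\le r<k).
\end{equation}
Take $\zeta\in Z$ that is not a root of unity. For every non-zero element of a finitely generated field that is not a root of unity, the field has an absolute value that differs from one on that element \citep[Lemma~4.1]{tits}. Apply this to $\zeta$, in the field generated by all the numbers in \eqref{eq:signed}, and put $\theta=\big|\ln|\zeta|\big|>0$. Since $\zeta^{-1}\in Z$, Lemma~\ref{lem:scales} shows that the pair
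\[
\big(\lfloor\ln|c_r\zeta^r|\rfloor,\ \lfloor\ln|c_r\zeta^{-r}|\rfloor\big)
\]
takes at most $(2d\log_2(2k+1))^2$ values. The pair confines $2r\ln|\zeta|$ to an interval of length $2$, so each value occurs for at most $1+1/\theta$ indices $r$. Therefore $k-1\le(1+1/\theta)(2d\log_2(2k+1))^2$.

The number $\theta$ can be taken independent of $k$ and of the surrogate. Indeed, we may fix the absolute value on $\mathbb{Q}(\zeta)$ first, since it extends to every finitely generated extension. This proves the lower bound. For the upper bound, apply Lemma~\ref{lem:kakeya} and \eqref{eq:digits}, where $E$ is the standard basis of $\ZZ^{|Z|}$ and $\chi$ maps it onto $Z$.

(i) Each label is the unique Bayes label at some positive $p$, so $2^d\ge k$. For the upper bound, let $M$ be a period of the quasi-polynomial. Since $g$ is non-decreasing and not constant, the $M$ polynomials that make up $G$ have a common leading term $ct^q$, with $c>0$ and $q\ge1$. Hence
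\[
L(r,p)=cr^q+\sum_{l<q}\lambda_{s,l}(p)\,r^l\qquad\text{for }r\equiv s\pmod M,
\]
where the vectors $\lambda_{s,l}$ have entries $O(k^q)$. Let $\eta=(q+1)k^q$ and $P=\lfloor2(q+1)\eta/c\rfloor+1$. We apply Lemma~\ref{lem:search} to the $Mq$ functions $z_{s,l}=P\lambda_{s,l}+P'$, where the integer $P'=k^{O(1)}$ makes them positive. Then $n=O(\log k)$, and (a) holds with $f_m=m-o-z_{s,l}$ at cost $O(n)$.

For (b), define an integer polynomial on each residue class by
\[
\tilde L(r)=\lfloor Pc\rfloor r^q+\sum_{l<q}(m_{s,l}-P')\,r^l .
\]
Split the labels of each class into $O(1)$ consecutive runs on which $\tilde L$ is monotone. The candidates are the first $q$ and the last $q$ labels of each run.

Under the premise of (b) we have $|m_{s,l}-z_{s,l}(p)|\le1$, so $|\tilde L(r)-PL(r,p)|\le\eta$ on $\cY$. Suppose that a Bayes label is not a candidate. Then $q$ other labels of its run have no larger value of $\tilde L$. So $0\le L(r,p)-L^*(p)\le2\eta/P$ at $q+1$ integers of one class. The divided difference of order $q$ at these points equals $c$. It is also at most $(q+1)2\eta/P<c$, a contradiction.

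It remains to bound the cost. The runs of a polynomial are found by recursion on its degree: find the runs of its finite difference along the class, and locate the sign change in each by binary search. This takes $O(1)$ searches on integers of $O(n)$ bits. In each search, store the coefficients of the polynomial expanded around the current point. The first expansion takes $O(1)$ multiplications, hence $O(n^2)$ gates. Each of the $O(n)$ steps moves the point by $M$ times a power of two. This takes $O(1)$ shifts and additions, hence $O(n)$ gates. Finally, $\ell_r$ is a fixed linear combination of the binary digits of the integers $\iv{r\equiv s}\,r^l$ with $l\le q$, which take $O(n^2)$ gates per candidate. So $C'=O(n^2)$, and Lemma~\ref{lem:search} gives size $O(\log^2k)$.
\end{proof}

\section{Hyperbolic losses and the arithmetic Kakeya problem}\label{sec:kakeya}

The sets counted by $K_E$ are not an artifact of our construction: for the following losses, every consistent surrogate produces one. For a finite non-empty set $E=-E\subset\ZZ$, let
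\[
g_E(t)=\sum_{e\in E}\frac{\cosh(et)-1}{e^2},
\]
where the term $e=0$ means $t^2/2$. This loss is admissible, recurrent and strictly convex, with $Z=\{\exp(e):e\in E\}$.

\begin{theorem}\label{thm:kakeya}
For all large $k$,
\[
\frac{K_E(k)}{2|E|\log_2(2k+1)}\le D_k(g_E)=O\big(K_E(k)\log^4k\big).
\]
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:kakeya} with $\chi=\exp$. For the lower bound, take a consistent surrogate with $d$ terms. Using the usual absolute value, let
\[
X=\big\{\lfloor\ln|c_r\exp(er)|\rfloor:\ e\in E,\ 1\le r<k\big\}.
\]
By \eqref{eq:signed} and Lemma~\ref{lem:scales}, $|X|\le2|E|\,d\log_2(2k+1)$. For each $r$, the set $X$ contains $\lfloor\ln|c_r|\rfloor+rE$. Hence $|X|\ge K_E(k)$.
\end{proof}

\noindent{\bf Examples}.
\begin{itemize}
\item $E=\{-1,1\}$. The set must have $k-1$ distinct differences, so $K_E(k)=\Theta(\sqrt k)$ by \eqref{eq:digits}. The loss $\cosh(r-y)-1$ therefore needs $k^{1/2+o(1)}$ terms, and the exponent in the lower bound of Theorem~\ref{thm:main}(ii) is sharp.
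\item $E=\{-1,0,1\}$. \citet{katztao} prove that if $a$, $b$ and $a+b$ each take at most $N$ values on a set of integer pairs $(a,b)$, then $a-b$ takes at most $N^{11/6}$ values. Applied to the endpoints of the translates of $rE$, this gives $K_E(k)\ge(k-1)^{6/11}$. So adding a multiple of the squared error to the previous loss strictly increases the exponent, although the squared error alone needs only $O(\log^2k)$ terms.
\item $E_s=\{-s,\dots,s\}$. Here $K_{E_s}(k)$ is the least size of a set of integers containing a progression of length $2s+1$ with each common difference $1,\dots,k-1$. The arithmetic Kakeya conjecture of Katz and Tao, as formulated by \citet[Conjecture~1]{greenruzsa}, says that the growth exponent of this quantity tends to one with $s$. By Theorem~\ref{thm:kakeya}, it is equivalent to
\[
\lim_{s\to\infty}\lim_{k\to\infty}\frac{\log D_k(g_{E_s})}{\log k}=1 .
\]
In words, it says that the exponent of GAT becomes optimal along this family of losses.
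\end{itemize}

\section{Conclusions}

We have studied how far the threshold surrogates of \citet{pbg} can be compressed without losing consistency. AT and IT cannot lose a single term (Theorem~\ref{thm:power}). Their surrogate for the squared error can be replaced by one of polylogarithmic size, at the price of a factor $O(k^\delta)$ in the normalization of the excess risk bound (Theorem~\ref{thm:square}). A polylogarithmic size is possible exactly for quasi-polynomial losses (Theorem~\ref{thm:main}). Between the two extremes, the optimal size can encode the arithmetic Kakeya problem (Theorem~\ref{thm:kakeya}).

These results have limits. We have not determined the logarithmic factors, and the power saving in Theorem~\ref{thm:main}(ii) is proved only for strictly convex losses. The total weight is controlled only in Theorem~\ref{thm:square}; in the other constructions it may be far larger than that of GAT. The savings are asymptotic, and we do not claim a practical gain for small $k$. Finally, we have allowed arbitrary measurable decision functions, so the results do not cover models in which all coordinates share a single score.

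\end{document}
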